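# The Price of Identifying Factor Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

A factor model determines its loadings matrix only up to rotation, and priors, penalties and rotation criteria are used to select one representative. We determine the statistical cost of making any such selection. Suppose there are $n$ samples, $p$ dimensions and $k\ge 2$ factors, and the selected matrix may have $r$ surplus columns on average. Optimized over all selection rules, randomized or not, the minimax squared error is of order $(pk/n)\log\{2+\min(n/k,k/r)\}$, even when the signs and order of the columns are ignored. The constants are universal, and a Gaussian prior is least favourable up to these constants. Thus every rule with $k$ columns loses a logarithmic factor, and the parametric rate requires a surplus proportional to $k$. We also show that an estimator that is continuous in the data entirely misses some arbitrarily strong pair of factors unless it is allowed $\min(n,p)-1$ columns. In particular, no prior delivers the properties sought in expandable factor analysis with $O(\log p)$ columns.

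## 1 Introduction

A factor model decomposes a $p\times p$ covariance matrix as $\Omega=\Lambda\Lambda^T+\Sigma$, with $\Lambda\in\mathbb R^{p\times k}$ and $\Sigma$ diagonal. Scientific interest usually lies in the columns of $\Lambda$, which the likelihood does not distinguish from those of $\Lambda Q$ for orthogonal $Q$. Srivastava et al. (2017) introduced expandable factor analysis in order to estimate $\Lambda$ itself, using $O(\log p)$ columns. Extending criteria of Fan and Li (2001), they asked for an estimator that is (a) nearly unbiased for large loadings, (b) sparse, (c) continuous in the data, and (d) ordered by column norm. This raises two questions that concern every method. How stable can an estimate of the loadings be, and how many columns does stability require?

The rotation can be fixed by triangular or eigenvector constraints (Anderson and Rubin, 1956), by a criterion such as varimax (Kaiser, 1958), or by a sparsity-inducing prior (Ročková and George, 2016). Recent work gives rates of convergence for varimax (Rohe and Zeng, 2023; Bing et al., 2023) and inference after rotation with nonsmooth losses (Liu et al., 2023; Cui et al., 2026). Each result treats one method, under assumptions that keep the truth away from that method's ties. The column space of $\Lambda$, in contrast, can be estimated uniformly at the parametric rate (Cai et al., 2013). Surplus columns have been studied as something to tolerate or shrink away (Bhattacharya and Dunson, 2011; Liao et al., 2026; Mauri and Dunson, 2026).

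Some qualitative obstructions are known. Chan et al. (2018) discuss the discontinuity of triangular constraints. Ellis (2004, 2013) shows that a fitted subspace must be discontinuous at some data sets. Closest to our work, Dym et al. (2024) prove that there is no continuous choice of a representative for a point cloud modulo rotations, and they restore continuity by averaging over weighted sets of rotations. These results do not bound the risk, or the number of columns needed.

We give matching upper and lower bounds on the risk, over all ways of fixing the rotation and for every amount of expansion. With $k$ columns the risk exceeds the parametric rate $pk/n$ by a factor of order $\log(n/k)$, although the factor space is well determined. A surplus of $r\ge k^2/n$ columns lowers the factor to $\log(2+k/r)$. Continuity, or uniform consistency under a nonrandom rule, is far more expensive: for $n\ge p$, it requires nearly $p$ columns even when $k=2$.

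Several ideas come from elsewhere. The logarithmic cost of a topological defect is familiar from vortices (Bethuel et al., 1994) and Wannier functions (Monaco et al., 2018), where redundant frames are a known remedy (Kuchment, 2009). We count large increments at each scale, in the spirit of Bourgain et al. (2005), and chain Gaussian rotations as in Kindler and O'Donnell (2012). The upper bound uses Procrustes rotation (Schönemann, 1966). The main new step is a lower bound at each scale that grows linearly in $k$ and survives both surplus columns and relabelling.

## 2 Identification of Loadings

### 2.1 Factor analysis model

The data matrix $Y\in\mathbb R^{n\times p}$ satisfies
$$Y=Z\Lambda^T+E,\tag{1}$$
where the rows of $Z$ are $N_k(0,I_k)$, the rows of $E$ are $N_p(0,\Sigma)$, and all rows are independent. Our parameter space is
$$\Theta=\Big\{\Lambda\in\mathbb R^{p\times k}:\ \text{every singular value lies in }\big[\tfrac1{16}(p/k)^{1/2},\ 3(p/k)^{1/2}\big]\Big\}.$$
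The factors therefore have comparable strengths, and together they contribute a variance of order one to an average dimension. Assumptions A.0 and A.1 are given in the appendix.

To compare matrices of different widths, we pad them with infinitely many zero columns. Let $m(A)<\infty$ be the number of nonzero columns of $A$, and define
$$d(A,B)=\min_P\|A-BP\|_F,$$
where $P$ ranges over signed permutations of the columns. This loss does not penalize label or sign switching, so our lower bounds also hold for labelled columns. For $p\times k$ matrices, the distance up to rotation is $d_O(A,B)=\min_{Q\in O(k)}\|A-BQ\|_F$.

### 2.2 Expandable identification rules

An *identification rule* is a Borel map $R$ on $\Theta$ such that
$$R(\Lambda)R(\Lambda)^T=\Lambda\Lambda^T,\qquad R(\Lambda Q)=R(\Lambda)\quad\text{for all } Q\in O(k).\tag{2}$$
The matrix $R(\Lambda)$ is the estimand. Examples are the triangular form, the principal axes, the varimax solution, and the rotation that maximizes a given prior density, with ties broken in any measurable way. All of these have $k$ columns. We also allow $m\{R(\Lambda)\}>k$, in which case the same common covariance is divided among more than $k$ independent factors.

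A *randomized rule* $R_\omega$ depends in addition on a seed $\omega$, which is independent of the data and known to the analyst. It has *surplus at most $r$* if $\mathbb E\,m\{R_\omega(\Lambda)\}\le k+r$ for every $\Lambda\in\Theta$. We study
$$\mathcal R(r)=\inf_{R}\ \inf_{\hat\Lambda}\ \sup_{\Lambda\in\Theta}\ \mathbb E\,d^2\{\hat\Lambda(Y,\omega),R_\omega(\Lambda)\}\qquad(r\ge0),$$
where the first infimum is over randomized rules with surplus at most $r$. With the convention $k/0=\infty$, set
$$L(r)=\log\{2+\min(n/k,\ k/r)\}.$$

## 3 Estimation algorithm

### 3.1 Estimating the loadings up to rotation

Let $\zeta_1\ge\dots\ge\zeta_k$ be the leading eigenvalues of $Y^TY/n$, with eigenvectors $\psi_1,\dots,\psi_k$. Let $\tau_j$ be the point of the interval defining $\Theta$ that is nearest to $(\zeta_j-1)_+^{1/2}$, and put $\Lambda^0=(\tau_1\psi_1,\dots,\tau_k\psi_k)\in\Theta$. The following rate is standard.

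**Lemma 1.** *If A.0 and A.1 hold, then $\sup_{\Lambda\in\Theta}\mathbb E\,d_O^2(\Lambda^0,\Lambda)\le Cpk/n$ for a universal constant $C$.*

All proofs are in the Supplementary Material.

### 3.2 Rotation towards a random target

Let $T$ be a standard Gaussian matrix with $p$ rows, and let $\Psi\in\mathbb R^{p\times k}$ be an orthonormal basis for the columns of $\Lambda$. We use rules of the form
$$R_T(\Lambda)=(\Lambda\Lambda^T)^{1/2}\,\Psi\,W(\Psi^TT),\tag{3}$$
where $WW^T=I_k$ and $W(QA)=QW(A)$ up to column signs. After the first nonzero entry of each nonzero column is made positive, (3) does not depend on $\Psi$ and satisfies (2). Where $W$ is undefined, which has probability zero for each $\Lambda$, any fixed rule is used.

For a matrix of full rank with singular value decomposition $A=\sum_ls_lu_lv_l^T$, where $s_1\le s_2\le\cdots$, write $\operatorname{pol}(A)=\sum_lu_lv_l^T$. When $A$ is $k\times(k-1)$, let $\nu$ be a unit vector orthogonal to its columns, and define
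$$W_0(A)=\big[\operatorname{pol}(A),\ \nu\big].$$
This map is unstable when $s_1$ is small, and the next map adds columns only in that event. For $a>0$, $\vartheta(s)=(\pi/2)\min(s/a,1)$ and $B\in\mathbb R^{k\times2k}$, let
$$W_a(A,B)=\Big[\sum_l\sin\vartheta(s_l)\,u_lv_l^T,\ \ \sin\vartheta(s_1)\,\nu,\ \ \Gamma\operatorname{pol}(B)\Big],\qquad \Gamma=\sum_l\cos\vartheta(s_l)\,u_lu_l^T+\cos\vartheta(s_1)\,\nu\nu^T.$$
Then $W_aW_a^T=I_k$, and $W_a=W_0$ whenever $s_1\ge a$.

> **Algorithm 1.** Estimation of loadings with surplus at most $r$
>
> **Input:** data $Y$, number of factors $k$, and $r\ge0$.
>
> **Do:**
> 1. Choose $W$.
>    - (i) If $r\le k^2/n$, take $W=W_0$.
>    - (ii) If $k^2/n<r<2$, take $W=W_a$ with $a=r^{1/2}/(2k)$.
>    - (iii) Otherwise take $W=\operatorname{pol}$ on $k\times(k+j)$ matrices, with $j=\min(\lfloor r\rfloor,k)$.
> 2. Draw $T$ with as many columns as the argument of $W$.
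> 3. Compute $\Lambda^0$ as in Section 3.1.
>
> **Return:** the estimate $R_T(\Lambda^0)$ of $R_T(\Lambda)$.

After the leading eigenvectors are found, the algorithm needs $O(pk^2)$ operations.

**Lemma 2.** *If A.1 holds, then the rule in Algorithm 1 has surplus at most $r$, and for a universal constant $C$,*
$$\mathbb E\,d^2\{R_T(\Lambda),R_T(\Lambda')\}\le C\,L(r)\,d_O^2(\Lambda,\Lambda')+Cpk/n\qquad(\Lambda,\Lambda'\in\Theta).$$

Lemma 2 does not involve $\Sigma$. It can therefore be combined with any estimator taking values in $\Theta$, including one designed for unknown residual variances.

## 4 Theoretical properties

The first theorem concerns continuity and needs no distributional assumptions.

**Theorem 1.** *Let $\hat\Lambda$ be a function of $Y\in\mathbb R^{n\times p}$ that is continuous with respect to $d$ and has at most $m$ nonzero columns, where $1\le m\le\min(n,p)-2$. Fix any $Y_0\in\mathbb R^{n\times p}$, any $\tau>0$, and any subspace $H\subseteq\mathbb R^p$ of dimension $m+2$. Then there are $Z\in\mathbb R^{n\times2}$ and $\Lambda\in\mathbb R^{p\times2}$, with the columns of $\Lambda$ in $H$, such that*
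$$Z^TZ=nI_2,\qquad\Lambda^T\Lambda=\tau^2I_2,\qquad\hat\Lambda(Y_0+Z\Lambda^T)^T\Lambda=0.$$

Here $Y_0$ represents the noise and any other factors. Two factors of arbitrary strength are added, and every estimated column is orthogonal to both. If $H$ is a coordinate subspace, the missed factors are sparse and involve only $m+2$ dimensions. The threshold is sharp to within one column, because $Y^T/n^{1/2}$ and $(Y^TY/n)^{1/2}$ are continuous and reproduce $\Lambda\Lambda^T$ when $Y_0=0$.

It follows that properties (a) and (c) are incompatible for every prior and penalty when the number of columns is $O(\log p)$, $p$ is large and $\log p/n$ is small. Srivastava et al. (2017) base (c) on the thresholding update, which is continuous given its starting value. Theorem 1 shows that this continuity cannot extend to a complete estimator satisfying (a).

Giving up continuity does not give uniform consistency.

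**Theorem 2.** *Suppose A.0 holds and $k\ge2$. If a nonrandom rule $R$ has at most $m\le p-k$ nonzero columns, then for every $n$ and every estimator $\hat\Lambda$,*
$$\sup_{\Lambda\in\Theta}\mathbb E\,d^2\{\hat\Lambda,R(\Lambda)\}\ge\frac{p}{9km^4}.$$

The bound does not decrease with $n$. With $p$ columns, the rule $(\Lambda\Lambda^T)^{1/2}$ can be estimated uniformly at rate $pk/n$ under A.1, by Lemma 1 and (S3) below.

The failures in Theorems 1 and 2 could be confined to very rare loadings. Our main result gives their cost after averaging over a seed or a prior. Let $\pi_0$ be the distribution of a matrix with independent $N(0,1/k)$ entries, conditioned to lie in $\Theta$.

**Theorem 3.** *There are universal constants $0<c<C$ such that, if A.0 and A.1 hold, then for every $r\ge0$:*

1. *every nonrandom rule with $\mathbb E_{\pi_0}m\{R(\Lambda)\}\le k+r$ and every estimator satisfy*
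$$\int\mathbb E_\Lambda\, d^2\{\hat\Lambda,R(\Lambda)\}\,\pi_0(d\Lambda)\ge c\,\frac{pk}{n}\,L(r);$$
2. *the minimax risk satisfies*
$$c\,\frac{pk}{n}\log\Big\{2+\min\Big(\frac nk,\frac kr\Big)\Big\}\ \le\ \mathcal R(r)\ \le\ C\,\frac{pk}{n}\log\Big\{2+\min\Big(\frac nk,\frac kr\Big)\Big\},$$
*and Algorithm 1 attains the upper bound.*

A surplus below $k^2/n$ does not improve the order of the risk. When $n/k\to\infty$, the rate $pk/n$ is attainable if and only if $r/k$ is bounded away from zero. The theorem also has consequences for other priors.

**Corollary 1.** *Suppose A.0 and A.1 hold.*

1. *For every prior on $\Theta$ and every $r\ge0$, some nonrandom rule has prior expected number of columns at most $k+r$ and Bayes risk at most $C(pk/n)L(r)$, with $C$ universal.*
2. *Fix $p$, $k$, and a prior on $\mathbb R^{p\times k}$ whose density is bounded away from zero on $\Theta$, such as a multiscale generalized double Pareto prior with fixed hyperparameters. There is $c'>0$ such that every rule with $k$ columns has Bayes risk at least $c'(\log n)/n$ for all $n\ge k$, even if the loss is counted only on $\Theta$.*

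These results do not contradict root-$n$ asymptotic normality at a fixed $\Lambda$ with separated eigenvalues or a well-separated sparse rotation. They show that no rule with $k$ columns retains that rate on average. The constant $c'$ depends on $p$, $k$ and the prior, and we do not claim that it is uniform in $p$ for non-Gaussian priors. Algorithm 1 shows that the lower bound is sharp, but its loadings are not sparse.

## Appendix A. Assumptions

- **A.0** The data follow (1) with $\Sigma=I_p$, and $k$ is known.
- **A.1** The dimensions satisfy $2\le k\le\min(n,\,p/10)$.

Knowledge of $\Sigma$ and $k$ only strengthens the lower bounds. In the upper bound, $\Sigma=I_p$ is used only in Lemma 1. No relation between $n$ and $p$ is required. The case $k=1$ is excluded because the only ambiguity is then a sign.

---

# Supplementary Material

## 1 Notation and known results

We write $\lesssim$ for inequality up to a universal constant. The operator, Frobenius and Schatten 4-norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_4$, so that $\|A\|_4^4=\|A^TA\|_F^2$. The Euclidean norm is $|\cdot|$.

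Let $G$ be an $N\times q$ standard Gaussian matrix with $N\ge q$ and singular values $s_1\le\dots\le s_q$. Each of the events
$$s_q>N^{1/2}+q^{1/2}+t,\qquad s_1<N^{1/2}-q^{1/2}-t\tag{S1}$$
has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Also,
$$\operatorname{pr}(s_l\le y)\le\Big(\frac{eN^{1/2}y}{N-q+l}\Big)^{N-q+l}.\tag{S2}$$
For $l=1$ this follows from Proposition A.3 of Halko et al. (2011), or from the chi-squared tail if $q=1$. The general case follows by deleting $l-1$ columns and interlacing. In particular, $\mathbb E s_l^{-2}\lesssim N/(N-q+l)^2$ when $N-q+l\ge3$.

For $p\times k$ matrices, Araki and Yamagami (1981) and Lemma 5.4 of Tu et al. (2016) give, respectively,
$$\|(AA^T)^{1/2}-(BB^T)^{1/2}\|_F^2\le2\,d_O^2(A,B),\qquad d_O^2(A,B)\le\frac{\|AA^T-BB^T\|_F^2}{2(\sqrt2-1)\,s_1(B)^2}.\tag{S3}$$

## 2 Properties of the estimation algorithm

### 2.1 Proof of Lemma 1

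Let $\Pi$ project onto the columns of $Z$. Then $Y^TY/n-I_p=\tilde\Lambda\tilde\Lambda^T+\Upsilon$, where
$$\tilde\Lambda=\Lambda(Z^TZ/n)^{1/2}+n^{-1/2}G,\qquad\Upsilon=E^T(I_n-\Pi)E/n-I_p,$$
and $G=E^TZ(Z^TZ)^{-1/2}$ is standard Gaussian. By (S1), $\mathbb E\|\tilde\Lambda-\Lambda\|^2\lesssim p/n$ and $\mathbb E\|\Upsilon\|^2\lesssim p/n+p^2/n^2$. The event $s_1(\tilde\Lambda)<(p/k)^{1/2}/32$ therefore has probability $\lesssim k/n$. It contributes $\lesssim pk/n$ to the risk, because $d_O^2\le36p$ on $\Theta$.

Let $\check\Lambda$ have columns $(\zeta_j-1)_+^{1/2}\psi_j$. Weyl's inequalities give $\|\check\Lambda\check\Lambda^T-\tilde\Lambda\tilde\Lambda^T\|\le2\|\Upsilon\|$, and this difference has rank at most $2k$. Off the preceding event, (S3) gives
$$d_O^2(\check\Lambda,\Lambda)\lesssim k^2\|\Upsilon\|^2/p+k\|\tilde\Lambda-\Lambda\|^2,$$
which has expectation $\lesssim pk/n$ by A.1. Finally, $\Lambda^0$ is a nearest point of $\Theta$ to $\check\Lambda$ in Frobenius norm, so $d_O(\Lambda^0,\Lambda)\le2d_O(\check\Lambda,\Lambda)$. ∎

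### 2.2 Proof of Lemma 2

Let $\|\nabla W\|^2$ be the sum of the squared Frobenius norms of the partial derivatives of $W$, and let $\mathcal I(W)$ be its expectation at a standard Gaussian argument. The proof has three steps: reduce to $\mathcal I(W)$, bound it, and treat the three cases of Algorithm 1.

*Step 1.* Let $W$ be $W_a$ with $a>0$, or $\operatorname{pol}$ with $j\ge2$. Rotating through the principal angles $\theta_i$ joins the column spaces of $\Lambda$ and $\Lambda'$ by orthonormal bases $\Psi_t$ $(0\le t\le1)$ with $\Psi_t^T\dot\Psi_t=0$ and
$$\|\dot\Psi_t\|_F^2=\sum_i\theta_i^2\lesssim\sum_i\sin^2\theta_i\lesssim(k/p)\,d_O^2(\Lambda,\Lambda').$$
Put $A_t=\Psi_t^TT$. By (S2), each block of $A_t$ is within $y$ of losing rank with probability $O(y^2)$. A union bound over a grid of mesh $y$ shows that, almost surely, no block loses rank along this Lipschitz path. Hence $W(A_t)$ is Lipschitz in $t$ when the sign of $\nu$ is chosen continuously.

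The matrix $\dot A_t$ is independent of $A_t$ and has independent $N(0,\dot\Psi_t^T\dot\Psi_t)$ columns. Thus $\mathbb E\|dW(A_t)/dt\|_F^2$ is linear in $\dot\Psi_t^T\dot\Psi_t$. It is invariant under orthogonal conjugation of that matrix, so it equals $\|\dot\Psi_t\|_F^2\,\mathcal I(W)/k$. Using (3), (S3) and $\|\Lambda\|^2\le9p/k$,
$$\mathbb E\,d^2\{R_T(\Lambda),R_T(\Lambda')\}\lesssim\{1+\mathcal I(W)/k\}\,d_O^2(\Lambda,\Lambda').\tag{S4}$$

*Step 2.* Consider $A\mapsto\sum_lf(s_l)u_lv_l^T$ on matrices whose two dimensions differ by $j$, and write $f_l=f(s_l)$. Differentiating the singular value decomposition shows that its squared gradient is, almost everywhere,
$$\sum_lf'(s_l)^2+\sum_{i<l}\Big\{\Big(\frac{f_l-f_i}{s_l-s_i}\Big)^2+\Big(\frac{f_l+f_i}{s_l+s_i}\Big)^2\Big\}+j\sum_l\frac{f_l^2}{s_l^2}.\tag{S5}$$
For $f=1$ and $2\le j\le k$, (S2) gives
$$\mathcal I(\operatorname{pol})\lesssim\sum_{l\le k}(l+j)\,\mathbb Es_l^{-2}\lesssim k\log(1+k/j).$$

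For $W_a$, let $f=\sin\vartheta$, $g=\cos\vartheta$ and $t_l=\max(s_l,a)$. Both functions are bounded by one, have Lipschitz constant $\pi/(2a)$, and are constant beyond $a$. Their derivatives at $s_l$, and their divided differences at $s_i<s_l$, are therefore $O(1/t_l)$. So is $f_l/s_l$. By (S5), the first block of $W_a$ has squared gradient $\lesssim\sum_ll/t_l^2$.

The same bound holds for the second block, because $|\nabla\nu|^2=\sum_ls_l^{-2}$ and $f_1\le f_l$. For the third, write
$$\Gamma=g\{(AA^T)^{1/2}\}-(1-g_1)\nu\nu^T,\qquad 1-g_1\le f_1.$$
The second term is handled like the second block. With $u_0=\nu$, $s_0=0$ and $H_{il}=u_i^THv_l$, the derivative of the first term in direction $H$ has off-diagonal entries $(g_l-g_i)(s_lH_{il}+s_iH_{li})/(s_l^2-s_i^2)$. Its nonzero diagonal entries are $g'(s_l)H_{ll}$. Hence
$$\|\nabla W_a\|^2\lesssim\sum_ll/t_l^2+\|\nabla\operatorname{pol}(B)\|^2.$$
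By (S2), $\mathbb Et_1^{-2}\lesssim k\log(2+k^{1/2}/a)$ and $\mathbb Et_l^{-2}\lesssim\min(k/l^2,a^{-2})$ for $l\ge2$. Summing gives
$$\mathcal I(W_a)\lesssim k\log(2+k^{1/2}/a).$$

*Step 3.* In case (iii) the surplus is at most $j\le r$. In case (ii) it is at most $2k\operatorname{pr}(s_1<a)\le4k^2a^2=r$. In both cases $\mathcal I(W)\lesssim kL(r)$, and (S4) applies.

In case (i) there is no surplus. Take $a=k^{3/2}/n$ as an auxiliary value. By (S2),
$$\mathbb E\|W_0-W_a\|_F^2\lesssim\mathbb E\,\#\{l:s_l<a\}\lesssim\sum_l\min(1,ka^2/l^2)\lesssim ak^{1/2}=k^2/n.$$
Replacing $W_0$ by $W_a$ at $\Lambda$ and at $\Lambda'$ thus costs $\lesssim pk/n$. Since $\mathcal I(W_a)\lesssim k\log(2+n/k)$, (S4) completes the proof. ∎

## 3 Continuity and uniform consistency

### 3.1 Lemma required to prove Theorems 1 and 2

For a complex vector with entries $w_j=|w_j|e^{i\phi_j}$, define $q_l(w)=\sum_j|w_j|^2e^{2il\phi_j}$. This is invariant under signed permutations, and $q_l(e^{i\theta}w)=e^{2il\theta}q_l(w)$. The $j$th summand has derivative of norm $2l|w_j|$, so for $l\ge1$,
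$$|q_l(w)-q_l(w')|\le2l\,(|w|+|w-w'|)\,|w-w'|.\tag{S6}$$
For a real subspace $H$ of dimension $m+2$, let $\mathcal V=\{(v_1+iv_2)/\sqrt2:\ v_1,v_2\in H\text{ orthonormal}\}$.

**Lemma 3.**

1. *If $w$ has at most $m$ nonzero entries, then $\max_{1\le l\le m}|q_l(w)|\ge|w|^2/m$.*
2. *Continuous functions $\gamma_1,\dots,\gamma_m:\mathcal V\to\mathbb C$ with $\gamma_l(e^{i\theta}z)=e^{2il\theta}\gamma_l(z)$ have a common zero.*

*Proof.* The Fejér kernel is nonnegative and equals $m+1$ at zero. Therefore
$$\sum_{|l|\le m}\Big(1-\frac{|l|}{m+1}\Big)|q_l(w)|^2\ge(m+1)\sum_j|w_j|^4\ge\frac{m+1}m|w|^4.$$
The term $l=0$ equals $|w|^4$ and the other weights sum to $m$. This proves part 1.

The set $\mathcal V$ consists of the unit vectors of $H\otimes\mathbb C$ with $z^Tz=0$. Its quotient by phases is a smooth quadric in $\mathbb{CP}^{m+1}$, of complex dimension $m$ and degree two. The functions $\gamma_l$ form a continuous section of $\bigoplus_{l=1}^m\mathcal O(2l)$ over this quadric. The Euler number of that bundle is $2\prod_{l=1}^m2l\ne0$, so every section vanishes somewhere (Milnor and Stasheff, 1974, §§9 and 14). ∎

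### 3.2 Proof of Theorem 1

Fix a linear isometry $\iota:H\to\mathbb R^n$. For $z\in\mathcal V$, put $\Lambda=\tau(v_1,v_2)$ and $Z=n^{1/2}(\iota v_1,\iota v_2)$. The matrix $Z\Lambda^T$ is unchanged when $z$ is multiplied by a phase. Let $w(z)=\hat\Lambda(Y_0+Z\Lambda^T)^Tz$. The functions $q_l\{w(z)\}$ are continuous by (S6), so they have a common zero by Lemma 3(2). There $w(z)=0$ by Lemma 3(1), which is the assertion. ∎

### 3.3 Proof of Theorem 2

Let $\tau^2=p/k$. Choose $H$ of dimension $m+2\le p-k+2$ and orthonormal vectors $v_3,\dots,v_k\perp H$. Put $\Lambda_z=\tau(v_1,\dots,v_k)\in\Theta$. Projecting $\hat\Lambda$ onto the Frobenius ball of radius $p^{1/2}$ does not increase its loss at these parameters, so we may assume it is bounded.

The law of $Y$ is continuous in $z$ in total variation and is invariant under phases. Lemma 3(2) therefore applies to $\gamma_l(z)=\mathbb E_{\Lambda_z}q_l(\hat\Lambda^Tz)$. At a common zero, let $\epsilon^2$ be the risk and let $w=R(\Lambda_z)^Tz$, so that $|w|=\tau$. Lemma 3(1) and (S6) give
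$$\tau^2/m\le2m(\tau\epsilon+\epsilon^2),$$
which forces $\epsilon\ge\tau/(3m^2)$. ∎

## 4 The minimax risk

### 4.1 Lemmas required to prove Theorem 3

A *frame* is a matrix $U$ with $k$ rows, finitely many nonzero columns $u_i$, and $UU^T=I_k$. Throughout this subsection A.1 holds, and $U(X)$ is a Borel frame-valued function of a full-rank $X\in\mathbb R^{p\times k}$. We assume that
$$U(XQ)=Q^TU(X)\quad(Q\in O(k)),\qquad\mathbb E\,m\{U(X)\}\le k+r\quad\text{for standard Gaussian }X.\tag{S7}$$

Fix $0<h<1/2$. Let $G_1,G_2$ be independent standard Gaussian matrices, and put $X_i=(1-h^2)^{1/2}X+hG_i$ and $U_i=U(X_i)$. With $\eta=10^{-6}$ and $c_1=\eta^8/17$, define
$$D=\min_P\|U_1P-U_2\|_4^4+m(U_1)+m(U_2)-2k,\qquad\rho(X)=\mathbb E(D\mid X),\qquad g(X)=\operatorname{pr}(D>c_1\mid X).$$
The fourth power discounts small movements of the frame. Lemmas 4 and 5 extract a smooth approximate frame whose defects are controlled by $\rho$. Lemma 6 shows that $\rho$ is at least of order $kh^2$ on average, and Lemma 7 sums this over scales.

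Fix an odd $C^1$ function $\varphi$ with $|\varphi|\le1$ and $0\le\varphi'\le20$, equal to $0$ on $[0,0.8]$ and to $1$ on $[0.9,\infty)$. For $|v|<1.1$, let
$$\xi(U,v)=\sum_i\varphi(u_i^Tv)\,u_i,\qquad M_X(v)=\mathbb E\{\xi(U_1,v)\mid X\}.$$
The vector $\xi$ does not depend on the signs or order of the columns. Since $\sum_i(u_i^Tv)^2=|v|^2$, at most one term is nonzero. Thus $|\xi|\le1$, and its Jacobian in $v$ has norm at most $20$. The function $M_X(v)$ is jointly $C^1$, and $M_{XQ}(Q^Tv)=Q^TM_X(v)$.

Call $f$ a *stable column* at $X$ if $M_X(f)=f$ and $|f|>1-\eta$, and put $\delta(f)=1-|f|^2\in[0,2\eta)$. Stable columns occur in pairs $\pm f$. Say that $f$ is *matched* if $|\xi(U_1,f)-f|\le0.01$. In Lemmas 4 and 5, $X$ is fixed.

**Lemma 4.**

1. *A stable column $f$ is matched with probability at least $0.98$, and then $\xi(U_1,f)$ is a column of $U_1$ up to sign.*
2. *The Jacobian $J$ of $M_X$ at $f$ satisfies $\|J\|\le2\cdot10^5\delta(f)\le0.4$, and no other fixed point lies within $0.05$ of $f$. Hence $f$ has a unique local $C^1$ continuation in $X$.*
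3. *There are finitely many pairs $\pm f_1,\dots,\pm f_N$, and no column of a frame contributes to $\xi(U,f_j)$ for two values of $j$. The matrices $\Xi=[\xi(U_1,f_j)]_{j\le N}$ and $F=[f_j]_{j\le N}=\mathbb E\,\Xi$ have operator norm at most one.*

*Proof.* We have $\mathbb E|\xi(U_1,f)-f|^2\le\delta(f)$, so $f$ is unmatched with probability at most $10^4\delta(f)$. If it is matched, the contributing column satisfies $|u_i^Tf|>0.98$. Then $\xi(U_1,v)=\pm u_i$ is constant on $|v-f|\le0.05$. The stated bound on the Jacobian therefore holds throughout this ball. Parts 1 and 2 follow, using the implicit function theorem.

Two stable columns $f'\ne\pm f$ are simultaneously matched with positive probability. By part 2 they are matched by different columns $u_i,u_{i'}$. Since $(u_i^Tu_{i'})^2\le|u_i|^2-|u_i|^4$, we get $|f^Tf'|\le0.2$, which implies finiteness. It also gives $|f\pm f'|<1.6$, so no vector in the unit ball has absolute inner product above $0.8$ with both. Consequently, $\Xi$ is obtained from $U_1$ by selecting distinct columns and multiplying them by numbers in $[-1,1]$. ∎

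Stable columns can appear and disappear as $X$ varies, so we taper them. Fix a $C^1$ function $\chi$ with values in $[0,1]$, equal to $0$ below $1-\eta/2$ and to $1$ above $1-\eta/4$. Put
$$\tilde F=[\chi(|f_j|)f_j]_{j\le N},\qquad K=I_k-\tilde F\tilde F^T,\qquad\mathcal Q_X(H)=\|\partial_HK\|_F^2+\|(\partial_H\tilde F)(I_N-\tilde F^T\tilde F)\|_F^2.$$
Here $\partial_H$ differentiates the local continuations in the direction $H\in\mathbb R^{p\times k}$. The trace of the quadratic form $\mathcal Q_X$ is its sum over an orthonormal basis of directions.

**Lemma 5.** *For every $X$:*

1. $\|K\|_F^2\lesssim\rho(X)$, $\ \sum_j|\nabla f_j|^4\lesssim\rho(X)/h^4$, *and* $\operatorname{tr}\mathcal Q_X\lesssim\rho(X)/h^2$.
2. *If $g(X)\le c_1$, then $N=k$ and $F$ is invertible.*

*Proof.* *Step 1: existence of stable columns.* Let $V$ be any frame, with columns $v_j$. Write $U=U_1P$, where $P$ minimizes $\|U_1P-V\|_4$. Comparing the diagonal of $(U-V)^T(U-V)$ with the whole matrix gives $\sum_j|u_j-v_j|^4\le\|U-V\|_4^4$.

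Call $j$ *good* if $|v_j|\ge1-\eta^2$ and $\mathbb E|u_j-v_j|^4\le\eta^8$. Let $N_0$ be the number of good indices, and let $S$ be the random set of good $j$ with $|u_j-v_j|\le0.005$.

Suppose $j$ is good and $|v-v_j|\le\eta/2$. If $j\in S$, then $\xi(U,v)=u_j$. In all cases, therefore, $|\xi(U,v)-v_j|\le400|u_j-v_j|$, and so $|M_X(v)-v_j|\le400\eta^2\le\eta/2$. By Brouwer's theorem there is a stable column within $\eta/2$ of $v_j$. It is matched by $u_j$ when $j\in S$. Different good indices give different pairs, because $|v_j^Tv_{j'}|\le2\eta$.

*Step 2: size of the defects.* Write $\rho=\rho(X)$, which we may assume finite. Choose a value $V$ of $U_2$ with $\mathbb E(D\mid U_2=V)\le\rho$. Since $\sum_{v_j\ne0}(1-|v_j|^2)=m(V)-k$, Markov's inequality gives
$$k-N_0\lesssim\rho,\qquad\mathbb E(N_0-|S|)\lesssim\rho,\qquad\text{and hence}\qquad\mathbb E\{m(U)-|S|\}\lesssim\rho.$$
By Lemma 4, each of the other $N-N_0$ stable columns is matched with probability at least $1/2$, by distinct nonzero columns of $U$ outside $S$. Thus $N-N_0\lesssim\rho$. It follows that $\mathbb E(N-|S|)\lesssim\rho$ and $N-k\lesssim\rho$.

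Let $V_0$ be the $k\times N$ matrix with columns $v_j$ at the good indices and zero elsewhere. On $S$, the matrix $\Xi-V_0$ agrees with $U-V$. Its remaining part has operator norm at most two and rank at most $N-|S|$. Hence $\mathbb E\|\Xi-V_0\|_4^4\lesssim\rho$. Moreover, $0\preceq I-\Xi\Xi^T\preceq\sum_{i\notin S}u_iu_i^T$, a contraction of rank at most $m(U)-|S|$. With $\Delta=\Xi-F$, these facts and Jensen's inequality give
$$\mathbb E\|\Delta\Delta^T\|_F^2+\mathbb E\|I-\Xi\Xi^T\|_F^2\lesssim\rho.\tag{S8}$$

Now $I-FF^T=\mathbb E(I-\Xi\Xi^T)+\mathbb E\Delta\Delta^T$ and $\|I_N-F^TF\|_F^2=\|I_k-FF^T\|_F^2+N-k$. The diagonal entries of $I-F^TF$ are $\delta_j=\delta(f_j)$, and only columns with $\delta_j\ge\eta/4$ are tapered. Therefore
$$\|I-FF^T\|_F^2+\sum_j\delta_j^2+\|\tilde F-F\|_F^2+\|K\|_F^2+\|I-\tilde F^T\tilde F\|_F^2\lesssim\rho.\tag{S9}$$

*Step 3: derivatives.* For a random matrix $A$, put $B_H(A)=h^{-1}(1-h^2)^{1/2}\,\mathbb E\{\langle G_1,H\rangle A\}$. Summing over an orthonormal basis, Bessel's inequality gives
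$$\sum_H\|B_H(A)\|_F^2\le h^{-2}\,\mathbb E\|A\|_F^2.\tag{S10}$$
Differentiating the Gaussian density in $M_X(f_j)=f_j$ yields $\partial_Hf_j=(I-J_j)^{-1}B_H(\Delta_j)$, where $\Delta_j$ is column $j$ of $\Delta$. Hence $|\nabla f_j|^2\le4\delta_j/h^2$, and (S9) gives the bound on $\sum_j|\nabla f_j|^4$.

Column $j$ of $\partial_H\tilde F-B_H(\Delta)$ has norm $\lesssim\delta_j|B_H(\Delta_j)|$. If $\delta_j<\eta/4$, this follows from $\|J_j\|\lesssim\delta_j$. Otherwise it holds because $\delta_j$ is bounded below. The squared norms of these differences thus sum to $\lesssim\rho/h^2$, and we may replace $\partial_H\tilde F$ by $B_H(\Delta)$ when bounding $\operatorname{tr}\mathcal Q_X$. By (S10), it remains to show that
$$\mathbb E\|\Delta(I-\tilde F^T\tilde F)\|_F^2+\mathbb E\|\Delta\tilde F^T+\tilde F\Delta^T\|_F^2\lesssim\rho.$$
Since $\|\Delta\|\le2$, (S9) bounds the first term and allows us to replace $\tilde F$ by $F$ in the second. The identity
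$$\Delta F^T+F\Delta^T=(I-FF^T)-(I-\Xi\Xi^T)-\Delta\Delta^T,$$
with (S8) and (S9), proves part 1.

*Step 4.* If $g(X)\le c_1$, choose $V$ instead so that $\operatorname{pr}(D>c_1\mid U_2=V)\le c_1$. Then $m(V)=k$, so its nonzero columns are orthonormal. All are good, since $\mathbb E|u_j-v_j|^4\le17c_1$. With probability at least $1-c_1$, we have $|S|=m(U)=k$. Lemma 4 then excludes any further stable column. Finally, $\|F-V\|\le c_1^{1/4}+2c_1<1$. ∎

Let $\mathcal G$ be the set of matrices with $p$ rows whose singular values all lie in $[p^{1/2}/8,\,2p^{1/2}]$. From now on $X$ is standard Gaussian, and $\bar\rho=\mathbb E\{\rho(X)1_{\mathcal G}(X)\}$.

**Lemma 6.** *There is a universal $h_0>0$ such that $\bar\rho\gtrsim kh^2$ for all $h\le h_0$.*

*Proof.* Let $x_1,x_2$ be the first two columns of $X$, and let $x_1',x_2'$ be independent copies. Since $k+2\le p/5$ and $p\ge20$, (S1) shows that the event $\mathcal E=\{[X,x_1',x_2']\in\mathcal G\}$ has probability at least $3/4$. Every point of the surface and the path used below is this matrix multiplied by a fixed matrix with orthonormal columns. Each point is therefore standard Gaussian, and all lie in $\mathcal G$ on $\mathcal E$.

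We need an averaging formula. Let $y\sim N_p(0,I)$ and let $q$ be independent and uniform on the unit sphere of $\mathbb R^k$. For any nonnegative quadratic form $\mathcal Q$ on $\mathbb R^{p\times k}$,
$$\mathbb E\,\mathcal Q(yq^T)=\operatorname{tr}\mathcal Q/k,\qquad\mathbb E\,\mathcal Q(yq^T)^2\le9(\operatorname{tr}\mathcal Q/k)^2.\tag{S11}$$
The inequality follows from $\mathbb E(y^THq)^4\le9\|H\|_F^4/k^2$ and Minkowski's inequality. All quantities below are invariant under $(X,H)\mapsto(XQ,HQ)$. After averaging over $X$, a coordinate vector $e_i$ may therefore be replaced by $q$.

*Case 1: $kh^2\le1$.* Put $z=x_1+ix_2$ and $z'=x_1'+ix_2'$. On the hemisphere
$$\mathbb S=\{(\zeta,t)\in\mathbb C\times[0,1]:|\zeta|^2+t^2=1\},$$
define $X(\zeta,t)$ by replacing $z$ with $\zeta z+tz'$. On the boundary this equals $XQ_\theta$, where $Q_\theta$ $(0\le\theta\le2\pi)$ is a full rotation of one plane.

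We claim that $\sup_{\mathbb S}g>c_1$. Otherwise, by Lemmas 4 and 5(2), the stable columns form a $2k$-sheeted covering of the disc $\mathbb S$. This covering is trivial, so there is a continuous choice $F:\mathbb S\to GL_k(\mathbb R)$. By uniqueness of continuation, its boundary values are $Q_\theta^TF(1,0)$. That loop is not contractible in $GL_k(\mathbb R)$ for any $k\ge2$, which proves the claim.

Next, $g\le\rho/c_1$, and Bessel's inequality gives $|\nabla g|^2\le2g/h^2$. A unit tangent vector to $\mathbb S$ is a real multiple of $i(\zeta,t)$ plus a vector that is complex-orthogonal to $(\zeta,t)$. The first part moves $X(\zeta,t)$ along its orbit, on which $g$ is constant. The second moves it in a direction $b(y_1e_1^T+y_2e_2^T)$, where $|b|\le1$ and $y_1,y_2$ are standard Gaussian and independent of $X(\zeta,t)$. By (S11),
$$\mathbb E\Big(1_{\mathcal E}\int_{\mathbb S}g^4\Big)\lesssim\bar\rho,\qquad\mathbb E\Big(1_{\mathcal E}\int_{\mathbb S}|\nabla_{\mathbb S}\,g|^4\Big)\lesssim\frac{\bar\rho}{(kh^2)^2}.$$
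Morrey's inequality on a ball of radius $a\le1$ in $\mathbb S$ gives
$$\sup_{\mathbb S}g^4\lesssim a^{-2}\int_{\mathbb S}g^4+a^2\int_{\mathbb S}|\nabla_{\mathbb S}\,g|^4.$$
Taking $a^2=kh^2$ and expectations on $\mathcal E$ yields $1\lesssim\bar\rho/(kh^2)$.

*Case 2: $kh^2>1$.* We construct a path along which each stable column hardly moves, although the frame as a whole is reflected. For $0\le\theta\le\pi$, define $X(\theta)$ by replacing $x_1$ with $x_1\cos\theta+x_1'\sin\theta$. Then $X(\pi)=XO$, where $O=I-2e_1e_1^T$. Also $\dot X(\theta)=ye_1^T$, with $y$ standard Gaussian and independent of $X(\theta)$.

Let $\beta=\bar\rho/(kh^2)$. By Lemma 5(1), (S11) and $kh^2>1$, each of
$$1_{\mathcal E}\int_0^\pi\mathcal Q_{X(\theta)}(\dot X)\,d\theta,\qquad1_{\mathcal E}\int_0^\pi\sum_j|\dot f_j|^4\,d\theta,\qquad1_{\mathcal E}\,|K(X)e_1|^2\tag{S12}$$
has expectation $\lesssim\beta$. In addition, $\mathbb E\sum_j\{e_1^Tf_j(X)\}^4\le3/k\le3h_0^2$, since $\|F\|_F^2\le k$. Suppose that $\beta$ and $h_0$ are smaller than a suitable universal constant. By Markov's inequality there is an outcome in $\mathcal E$ at which all three quantities in (S12) are as small as we wish and $\max_j|e_1^Tf_j(X)|\le0.01$. We fix this outcome and derive a contradiction.

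By Hölder's inequality and the second quantity in (S12), the continuation of any stable column along the path has length at most $\eta/4$. Consider a continuation whose norm exceeds $1-\eta/2$ somewhere. Its norm stays above $1-3\eta/4$, so its limits are stable columns, and it extends to all of $[0,\pi]$. These continuations, one from each pair, make $\tilde F(\theta)$ a $C^1$ matrix of fixed size. All other continuations contribute only zero columns.

For each retained column, $f_j(\pi)$ and $Of_j(0)$ are both stable at $X(\pi)$, and they are within $\eta/4+0.02$ of each other. They coincide by Lemma 4(2). Hence
$$\tilde F(\pi)=O\tilde F(0),\qquad K(\pi)=OK(0)O.$$

Let $A=[\tilde F,K]$, so that $AA^T=I-K+K^2\succeq\frac34I$. Let $\psi(\theta)$ be the exterior product of the $k$ rows of $A(\theta)$, normalized to unit length. With $A$ and $K$ evaluated at zero,
$$\langle\psi(\pi),\psi(0)\rangle=\frac{\det\{O(AA^T-2Ke_1e_1^TK)\}}{\det(AA^T)}\le-1+\tfrac83|Ke_1|^2\le0.$$
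The path $\psi$ therefore has length at least $\pi/2$.

Its speed is $\|(AA^T)^{-1/2}\dot A\,\Pi^\perp\|_F$, where $\Pi^\perp$ projects onto the orthogonal complement of the rows of $A$. Since $A\Pi^\perp=0$, we may subtract $\dot{\tilde F}\tilde F^TA$ from $\dot A$, which leaves
$$\big[\ \dot{\tilde F}(I-\tilde F^T\tilde F),\ \ \dot K-\dot{\tilde F}(I-\tilde F^T\tilde F)\tilde F^T\ \big].$$
Thus $|\dot\psi|^2\lesssim\mathcal Q_{X(\theta)}(\dot X)$, and the first quantity in (S12) is bounded below by a universal constant. This is the contradiction, so $\beta\gtrsim1$. ∎

**Lemma 7.** *Let $X$ and $X'$ be jointly Gaussian standard matrices with entrywise correlation $\cos\varepsilon$, where $0<\varepsilon<1$. Let $\mathcal A$ be the event that both lie in $k^{1/2}\Theta$. For universal constants $c$ and $C$,*
$$\mathbb E\big[d^2\{U(X),U(X')\}1_{\mathcal A}\big]\ge c\,k\varepsilon^2\big\{\log\min(\varepsilon^{-2},k/r)-C\big\}.$$

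*Proof.* Let $\sigma_1,\dots,\sigma_k$ be the singular values of $U(X')P-U(X)$, for a measurably chosen $P$ attaining $d$. Let $\kappa(x)=x^4$ on $[0,2]$ and $\kappa(x)=32x-48$ for $x>2$. This function is convex and increasing, so its sum over the singular values is a convex function of a matrix. Summing two geometric series gives
$$\sum_{\ell=1,2,4,\dots}\ell^{-2}\kappa(\ell x)\lesssim x^2.\tag{S13}$$

Fix a power of two $\ell$ with $\ell\varepsilon\le h_0$, and put $h^2=1-\cos\ell\varepsilon\asymp\ell^2\varepsilon^2$. The matrices $X_1,X_2$ in the definition of $\rho$ have correlation $\cos\ell\varepsilon$. Join them by
$$X^{(i)}=\frac{\sin\{(\ell-i)\varepsilon\}\,X_1+\sin(i\varepsilon)\,X_2}{\sin\ell\varepsilon}\qquad(i=0,\dots,\ell).$$
Every consecutive pair has the law of $(X,X')$. The two coefficients are nonnegative, with sum in $[1,1.1]$. If $X\in\mathcal G$ and $h\max_i\|G_i\|\le p^{1/2}/32$, then all $X^{(i)}$ lie in $k^{1/2}\Theta$. The condition on the $G_i$ fails with probability $\lesssim h^4$, and $\|U_1P-U_2\|_4^4\le16k$ always.

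Composing the optimal permutations along the chain writes $U_2P-U_1$, for some $P$, as a sum of $\ell$ increments. The singular values of this sum are at most two. By convexity, its fourth power in $\|\cdot\|_4$ is at most the average over the increments of $\sum_j\kappa(\ell\sigma_j)$. Therefore
$$\bar\rho\le\mathbb E\Big\{1_{\mathcal A}\sum_j\kappa(\ell\sigma_j)\Big\}+Ckh^4+2r.$$
By Lemma 6, there are universal $h_1>0$ and $C_1$ such that
$$\ell^{-2}\,\mathbb E\Big\{1_{\mathcal A}\sum_j\kappa(\ell\sigma_j)\Big\}\gtrsim k\varepsilon^2\qquad\text{whenever}\qquad C_1(r/k)^{1/2}\le\ell\varepsilon\le h_1.$$
At least $\frac12\log\min(\varepsilon^{-2},k/r)-C$ powers of two satisfy this condition. Summing over them and applying (S13) proves the lemma. ∎

### 4.2 Proof of Theorem 3

The proof has three steps: reduce the Bayes risk to the distance between two posterior draws, bound that distance using Lemma 7, and pass to the minimax risk.

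*Step 1.* Let $\mathcal B$ be the integrated risk in part 1. Take $X$ standard Gaussian and $\Lambda=X/k^{1/2}$, so that $\mathbb E[d^2\{\hat\Lambda,R(\Lambda)\}1_\Theta(\Lambda)]\le\mathcal B$. On $\Theta$, define
$$U(X)=(\Lambda^T\Lambda)^{-1}\Lambda^TR(\Lambda).$$
Elsewhere use the same formula with any Borel rule having $k$ columns. Then $R(\Lambda)=\Lambda U(X)$ and (S7) holds.

By (S1), the event $\|Z\|\le3n^{1/2}$ has probability at least $1/2$. Condition on such a $Z$. Let $\tilde X=X+\sigma G$, where $\sigma^2=k/(9n)$ and $G$ is an independent standard Gaussian matrix. The columns of $Z\tilde X^T/k^{1/2}-Z\Lambda^T$ are independent with covariance $ZZ^T/(9n)\preceq I_n$. We can therefore generate $Y$ from $\tilde X$ by adding independent Gaussian noise.

Draw $X'$ independently from the conditional law of $X$ given $\tilde X$, and put $\Lambda'=X'/k^{1/2}$. The pairs $(\Lambda,Y)$ and $(\Lambda',Y)$ have the same law. The matrices $X$ and $X'$ have correlation $\cos\varepsilon=(1+\sigma^2)^{-1}$, so $\varepsilon^2\asymp k/n$. The triangle inequality, followed by averaging over $Z$, gives
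$$\mathbb E\big[d^2\{R(\Lambda),R(\Lambda')\}1_{\mathcal A}\big]\le8\mathcal B.\tag{S14}$$

*Step 2.* Let $\Pi$ project onto the columns of $X$. Then
$$k\,d^2\{R(\Lambda),R(\Lambda')\}\ge\|(I-\Pi)X'\|_F^2.$$
The right side is $\sin^2\varepsilon$ times a chi-squared variable with $(p-k)k\ge36$ degrees of freedom. This exceeds half its mean with probability at least $3/4$, while $\operatorname{pr}(\mathcal A)\ge1/2$. Hence $\mathcal B\gtrsim p\varepsilon^2$.

On $\mathcal A$ we also have
$$k^{1/2}\,d\{R(\Lambda),R(\Lambda')\}\ge\tfrac1{16}\,p^{1/2}\,d\{U(X),U(X')\}-\|X-X'\|_F.$$
Since $\mathbb E\|X-X'\|_F^2\le pk\varepsilon^2\lesssim k\mathcal B$, (S14) and Lemma 7 give
$$\mathcal B\gtrsim p\varepsilon^2\{\log\min(\varepsilon^{-2},k/r)-C\}.$$
Together, the two bounds on $\mathcal B$ yield $\mathcal B\gtrsim(pk/n)L(r)$, which is part 1.

*Step 3.* Every rule has at least $k$ nonzero columns. For a randomized rule with surplus at most $r$, Markov's inequality shows that $\mathbb E_{\pi_0}m\{R_\omega(\Lambda)\}\le k+2r$ on a set of seeds of probability at least $1/2$. Applying part 1 to those seeds gives
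$$\mathcal R(r)\gtrsim(pk/n)L(2r)\gtrsim(pk/n)L(r).$$
For the upper bound, apply Lemma 2 conditionally on $Y$ with $\Lambda'=\Lambda^0$, and then apply Lemma 1. ∎

### 4.3 Proof of Corollary 1

Run Algorithm 1 with $r/3$ in place of $r$, and integrate over the prior. By Markov's inequality, the integrated surplus exceeds $r$ with probability at most $1/3$ over $T$. Likewise, the integrated risk exceeds three times its mean with probability at most $1/3$. Any $T$ outside these two events gives the rule in part 1, since $L(r/3)\lesssim L(r)$.

A prior as in part 2 dominates a positive multiple of $\pi_0$, because $\pi_0$ has a bounded density supported on $\Theta$. The claim follows from Theorem 3(1) with $r=0$. ∎
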